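# Sharp rates for concave penalties with anchored rank U-estimates under a high dimensional Gaussian design

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank based U-estimates identify a regression coefficient only up to scale. The scale is usually fixed by giving one covariate, the anchor, the coefficient one. Song and Ma asked whether such estimates need penalties different from those used with M-estimates. We answer this for global maximizers of the penalized rank correlation, AUC and partial rank objectives, in transformation models with a smooth error density and independent censoring. There are $p\ge n^{1+\eta}$ independent standard normal covariates, at most $s$ of them active, with $s\to\infty$ and $s(\log p)^4=o(n)$. For every continuous, nondecreasing, concave penalty, we determine the best worst-case squared error that tuning can achieve, up to constant factors and an additive term $\delta=s\log p/n$. The lower bound holds for every anchor, including the strongest covariate. The rate $\delta$ is attainable if and only if the penalty satisfies an explicit flatness condition. SCAD satisfies it, whereas the LASSO and the bridge do not. The adaptive LASSO with an idealized, unthresholded initial estimate also misses $\delta$. All these penalties attain $\delta$ when the anchor is replaced by a unit norm restriction.

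**Keywords:** U-estimate; anchor; concave penalty; lower bound

## 1. Introduction

Suppose that $Y_i=\beta_0^TZ_i+\varepsilon_i$, $i=1,\dots,n$, are iid, and that $Y_i$ is seen only through an unknown monotone transformation. A common estimate of the direction of $\beta_0$ maximizes the U-statistic
$$
H_0(\beta)=\frac1{n(n-1)}\sum_{i\ne j}w_{ij}\,I(\beta^TZ_i\ge\beta^TZ_j),
$$
where $w_{ij}=1$ when the data show that $Y_i\ge Y_j$, and $w_{ij}=0$ otherwise. We treat three cases.

**Example 1.** A strictly increasing function of $Y_i$ is observed, and $w_{ij}=I(Y_j\le Y_i)$. This gives the maximum rank correlation estimate [2].

**Example 2.** Only $I(Y_i>0)$ is observed, and $w_{ij}=I(Y_j\le0<Y_i)$. Then $H_0$ is proportional to the empirical area under the ROC curve (AUC) [3].

**Example 3.** $Y_i$ is a transformed survival time, right censored at $R_i$ on the same scale, and $w_{ij}=I\{Y_j\le\min(Y_i,R_i,R_j)\}$. This gives the partial rank estimate [4]. Example 1 is the case $R_i=\infty$.

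Song and Ma [1] smooth $H_0$, fix the coefficient of an anchor covariate at one, and apply the LASSO, adaptive LASSO or bridge penalty to the other coefficients. Their theory is for a fixed number of covariates. They ask whether U-estimates call for new penalties, and suggest that they do not. They also expect their approach to remain applicable when the number of covariates diverges.

For least squares, a broad class of concave penalties, including the LASSO, bridge and SCAD, gives squared error of order $s\log p/n$ [5]. For smoothed rank objectives, SCAD-type penalties are studied in [6, 7]. Han et al. [8] analyze local maximizers of the anchored LASSO objective in high dimensions, and Fan et al. [9] treat unpenalized rank estimates in increasing dimension. The closest lower bounds that we know in the literature concern least squares. Zhang et al. [10] obtain slow rates for separable penalties using a specially constructed design, and Bellec [11] relates the error of the LASSO to the compatibility constant of the design.

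In this article the covariates are independent standard normal, so correlation plays no part. We show that the anchor alone separates penalties that are equally good for least squares. We give one formula for the rate of every concave penalty, and a necessary and sufficient condition for the rate $s\log p/n$. For illustration, take $p=n^2$ covariates with at most $s=\sqrt n$ active. The best worst-case squared errors of the global maximizers are then as follows, up to logarithms. The adaptive LASSO uses the initial estimate described in Section 3.

| Penalty | With an anchor | With unit norm |
|---|---|---|
| LASSO | $n^{-1/6}$ | $O(n^{-1/2})$ |
| Bridge, exponent $1/2$ | $n^{-3/10}$ | $O(n^{-1/2})$ |
| Adaptive LASSO, exponent $1$ | $n^{-1/3}$ | $O(n^{-1/2})$ |
| SCAD | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

The two exponents in the table are those used in the numerical work of [1].

Our lower bounds first show that the penalty cannot be small, and then bound the resulting bias from below. This division follows the minimal penalty of Birgé and Massart [12] and the noise barrier and large signal bias of [11]. To control the discontinuous objective in all $p$ directions, we apply an observation of Schechtman [13] to Lipschitz envelopes of the objective.

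Sections 2 and 3 define the estimates, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendices.

## 2. Smoothly approximated U-estimates

For $\sigma>0$, the sigmoid approximation used in [1] is
$$
H_\sigma(\beta)=\frac1{n(n-1)}\sum_{i\ne j}\frac{w_{ij}}{1+\exp\{-\beta^T(Z_i-Z_j)/\sigma\}} .
$$
We also allow $\sigma=0$, which gives $H_0$.

Let $\|\cdot\|$ be the Euclidean norm. Let $\mathbb B_s$ be the set of unit vectors in $\mathbb R^p$ with at most $s$ nonzero entries and with $\max_j\beta_j=\max_j|\beta_j|$. The last condition can be arranged by changing the sign of one covariate. We assume $\beta_0\in\mathbb B_s$, so the strongest covariate has coefficient at least $s^{-1/2}$.

Since only the direction is identified, we measure error by
$$
d(\beta)=\big\|\beta/\|\beta\|-\beta_0\big\|.
$$
This does not depend on how the scale is fixed. Write
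$$
\tau=\sqrt{\log p/n},\qquad \delta=s\tau^2 .
$$
In the regime considered below, $\delta$ is the order of the minimax squared error in sparse linear regression with normal errors [14].

## 3. Penalized variable selection

Given an anchor $a\in\{1,\dots,p\}$ and a tuning parameter $\lambda>0$, the penalized objective is
$$
Q(\beta)=H_\sigma(\beta)-\lambda\sum_{j\ne a}\rho(|\beta_j|),\qquad\beta_a=1. \tag{1}
$$
We call $\rho$ the *shape* of the penalty. It may depend on $n$, $p$ and $s$ in any way. We normalize it by $\rho(\tau)=\tau^2$, which only rescales $\lambda$. The main examples are:

1. **Bridge and LASSO.** $\rho(x)=\tau^{2-\gamma}x^\gamma$ with $0<\gamma\le1$ fixed. The LASSO is $\gamma=1$.
2. **Logarithmic.** $\rho(x)=\tau^2\log_2(1+x/\tau)$.
3. **Bounded.** $\sup_x\rho(x)=O(\tau^2)$. This covers SCAD [15], MCP and the capped $L_1$ penalty with thresholds of order $\tau$.

The adaptive LASSO [16] needs an initial estimate. The ordinary U-estimate suggested in [1] is not usable when $p>n$. We give the method an idealized substitute that is unbiased and $\sqrt n$ consistent in each coordinate:
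$$
\tilde\beta=\beta_0+n^{-1/2}\zeta,\qquad\zeta\sim N(0,I_p)\text{ independent of the data}. \tag{2}
$$
The term $\rho(|\beta_j|)$ in (1) is then replaced by $\nu_j|\beta_j|$, where $\nu_j=\tau^{1+\gamma}|\tilde\beta_j|^{-\gamma}$. Rescaling $\tilde\beta$ only changes $\lambda$.

With a bounded penalty, the supremum of $Q$ need not be attained. We therefore call $\hat\beta$ an *estimate* if $\hat\beta_a=1$, $Q(\hat\beta)\ge\sup Q-\delta$, and $\hat\beta$ has at most $n+1$ nonzero entries. Estimates always exist, and almost surely every exact maximizer is one (Lemma A.4).

## 4. Asymptotic properties

The weights $w_{ij}$ are those of one of Examples 1–3. We assume:

- **A1** $Z_i\sim N(0,I_p)$, and $Z_i$, $\varepsilon_i$ and $R_i$ are independent. The laws of $\varepsilon_i$ and of $R_i\in(-\infty,\infty]$ do not depend on $n$.
- **A2** The error has a positive, twice continuously differentiable density $f$, with $f'$ and $f''$ integrable.
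- **A3** $s\to\infty$, $s(\log p)^4/n\to0$, and $p\ge n^{1+\eta}$ for a fixed $\eta>0$.
- **A4** $0\le\sigma\le\tau$.
- **B1** $\rho$ is nonrandom, continuous, nondecreasing and concave on $[0,\infty)$, with $\rho(0)=0$ and $\rho(\tau)=\tau^2$.

A2 covers normal, logistic and extreme value errors, and hence the probit, proportional odds and Cox models. A4 covers both the condition $\sigma=o(n^{-1/2})$ of [1] and the choice $\sigma\asymp n^{-1/2}$ recommended there.

Constants $c,C>0$ may depend on the example, the two laws in A1, $\eta$, and $\gamma$ where it appears. They do not otherwise depend on $\rho$. "With high probability" means with probability tending to one, uniformly in $\beta_0$. All statements are for sufficiently large $n$.

Let $\rho'$ be the right derivative, and put $\rho^*(y)=\sup_{0<x\le y}x\rho'(x)$. For $r>0$, with $m=r+s^{-1/2}$, define
$$
\Gamma(r)=s\,\rho\Big(\frac r{m\sqrt s}\Big)+\frac{sr}m\,\rho^*\Big(\frac1{m\sqrt s}\Big),
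\qquad r_\rho=\sup\{r>0:\Gamma(r)\ge r^2\}. \tag{3}
$$
Moving a distance $r$ from $\beta_0$ costs about $r^2$ in the objective, and $\Gamma(r)$ measures the penalty that such a move can save. The first term comes from deleting small coefficients. The second comes from enlarging the anchor, which shrinks all other coefficients relative to it. We always have $\delta\le r_\rho^2\le4\delta^{1/3}$.

**Theorem 4.1** (Rate of a concave penalty). *Suppose A1–A4 and B1 hold. There are constants $\lambda_0,c,C>0$, not depending on $\rho$, with the following properties.*

*(a) Let $\beta_0\in\mathbb B_s$. With high probability, every estimate with $\lambda=\lambda_0$ and an anchor satisfying $\beta_{0a}\ge s^{-1/2}$ has*
$$d^2(\hat\beta)\le Cr_\rho^2 .$$

*(b) There is a $\beta_0\in\mathbb B_s$, all of whose nonzero entries are at least $cr_\rho/\sqrt s$, such that with high probability*
$$d^2(\hat\beta)\ge cr_\rho^2-\delta$$
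*for all estimates, simultaneously over all anchors $a$, all $\lambda>0$ and all $\sigma\in[0,\tau]$.*

Because (b) is simultaneous, it covers an anchor chosen by marginal screening and a $\lambda$ chosen by cross validation. It also covers choices made with knowledge of $\beta_0$.

If $r_\rho^2/\delta\to\infty$, every nonzero coefficient in (b) is of larger order than the noise level $\tau$. The unpenalized estimate restricted to the true support has $d^2=O_p(\delta)$, by Lemma A.2. The penalized estimate therefore fails to match even the rate of the oracle estimate.

**Corollary 4.2** (Characterization). *Suppose A1–A4 and B1 hold. The anchor, $\lambda$ and $\sigma$ can be chosen, possibly using the data and $\beta_0$, so that $d^2(\hat\beta)=O_p(\delta)$ uniformly over $\mathbb B_s$ if and only if*
$$
\rho\Big(\frac{\sqrt s\,\tau}{1+s\tau}\Big)+\frac{s\tau}{1+s\tau}\,\rho^*\Big(\frac1{1+s\tau}\Big)=O\{\rho(\tau)\}. \tag{4}
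$$

Under A3, $\sqrt s/(1+s\tau)\to\infty$. Thus (4) requires the penalty to grow by only a bounded factor while its argument grows from $\tau$ by an unbounded factor.

**Corollary 4.3** (Specific penalties). *Suppose A3 holds. For the bridge with $0<\gamma\le1$,*
$$
r_\rho^2\asymp\min\{s^{\gamma/(2-\gamma)}\delta,\ \delta^{1-\gamma/2}\}+\min\{s^{1+\gamma}\delta^{2-\gamma},\ \delta^{(2-\gamma)/(2+\gamma)}\}.
$$
*For the logarithmic shape, $r_\rho^2\asymp\delta\log\min(s,1/\delta)$. For bounded shapes satisfying B1, $r_\rho^2\asymp\delta$.*

Every bridge penalty thus loses at least a positive power of $\min(s,1/\delta)$. The next theorem shows that adaptive weights based on (2) also lose such a power.

**Theorem 4.4** (Adaptive LASSO). *Suppose A1–A4 hold, fix $\gamma\ge1$, and use the initial estimate (2). Both parts of Theorem 4.1 hold for the adaptive LASSO with $r_\rho$ replaced by a number $r_\gamma$ satisfying*
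$$
r_\gamma^2\asymp\min\{s^{1/(1+\gamma)}\delta,\ \delta^{(1+\gamma)/(2+\gamma)}\}.
$$

These losses disappear when the scale is fixed by the Euclidean norm.

**Theorem 4.5** (Unit norm). *Suppose A1–A4 and B1 hold, and let $\beta_0\in\mathbb B_s$. There are constants $\lambda_0,C$, not depending on $\rho$, such that the following holds with high probability. Every unit vector $\hat b$ that comes within $\delta$ of maximizing*
$$
H_\sigma(b)-\lambda_0\sum_{j=1}^p\rho(|b_j|)\quad\text{over }\|b\|=1
$$
*has $d^2(\hat b)\le C\delta$. The same is true for the adaptive LASSO penalty of Theorem 4.4.*

## 5. Discussion

In the setting studied here, the choice of penalty matters for anchored U-estimates in a way that it does not for least squares. To see why, write (1) in terms of the direction $b=\beta/\|\beta\|$. The penalty becomes $\lambda\sum_{j\ne a}\rho(|b_j|/b_a)$. The tuning parameter must prevent overfitting in directions where $b_a$ is of order one. Near the truth, even the largest coefficient can be of order $s^{-1/2}$, so the same penalty is applied to greatly magnified arguments. This is harmless only when the penalty is flat in the sense of (4). One can use such a penalty, or keep any concave penalty and normalize by the Euclidean norm.

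The results have several limits.

- They concern global maximization. They do not exclude a better local maximizer, and they do not cover the constrained form used by the algorithms in [1].
- They bound estimation error, not the probability of exact support recovery.
- Theorem 4.4 does not cover an initial estimate that has already set most coefficients to zero.
- We have not treated correlated covariates or the case $p\le n$.

## References

1. Song X, Ma S. Penalized variable selection with U-estimates. *J Nonparametr Stat*. 2010; 22:499–515.
2. Han AK. Non-parametric analysis of a generalized regression model. *J Econometrics*. 1987; 35:303–316.
3. Ma S, Huang J. Combining multiple markers for classification using ROC. *Biometrics*. 2007; 63:751–757.
4. Khan S, Tamer E. Partial rank estimation of duration models with general forms of censoring. *J Econometrics*. 2007; 136:251–280.
5. Zhang CH, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist Sci*. 2012; 27:576–593.
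6. Lin H, Peng H. Smoothed rank correlation of the linear transformation regression model. *Comput Statist Data Anal*. 2013; 57:615–630.
7. Dai W, Li Y. Penalized smoothed partial rank estimator for the nonparametric transformation survival model with high-dimensional covariates. University of Michigan Biostatistics Working Paper 110.
8. Han F, Ji H, Ji Z, Wang H. A provable smoothing approach for high dimensional generalized regression with applications in genomics. arXiv:1509.07158.
9. Fan Y, Han F, Li W, Zhou XH. On rank estimators in increasing dimensions. *J Econometrics*. 2020; 214:379–412.
10. Zhang Y, Wainwright MJ, Jordan MI. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron J Stat*. 2017; 11:752–799.
11. Bellec PC. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
12. Birgé L, Massart P. Minimal penalties for Gaussian model selection. *Probab Theory Related Fields*. 2007; 138:33–73.
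13. Schechtman G. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv Math*. 2006; 200:125–135.
14. Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans Inform Theory*. 2011; 57:6976–6994.
15. Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J Amer Statist Assoc*. 2001; 96:1348–1360.
16. Zou H. The adaptive lasso and its oracle properties. *J Amer Statist Assoc*. 2006; 101:1418–1429.
17. Liaw C, Mehrabian A, Plan Y, Vershynin R. A simple tool for bounding the deviation of random matrices on geometric sets. In: *Geometric Aspects of Functional Analysis*. Springer; 2017:277–299.
18. Sherman RP. Maximal inequalities for degenerate U-processes with applications to optimization estimators. *Ann Statist*. 1994; 22:439–459.

## Appendix A. Preliminary lemmas

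Let $\mathbf Z$ be the $n\times p$ design matrix, with columns $Z^j$. Let $S$ be the support of $\beta_0$, and put $W=\mathbf Z\beta_0$ and $H^*=H_0(\beta_0)$. For $x\in\mathbb R^n$, write $\|x\|_n=\|x\|/\sqrt n$. We often use $d(\beta)\le2\|\beta-\beta_0\|$.

Besides standard Gaussian concentration, we use two published results.

**(F1)** Talagrand's majorizing measure theorem, in the form given in [17]. Suppose $T\subset\mathbb R^p$ is bounded and $\|X_v-X_{v'}\|_{\psi_2}\le M\|v-v'\|$ on $T$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Then, with probability at least $1-2e^{-x^2}$,
$$
\sup_{v,v'\in T}|X_v-X_{v'}|\le CM\Big\{E\sup_{v\in T}\langle G,v\rangle+x\operatorname{diam}T\Big\},\qquad G\sim N(0,I_p).
$$

**(F2)** For a fixed distribution and a uniformly bounded VC class of kernels of order two, the degenerate term of the Hoeffding decomposition is $O_p(1/n)$ uniformly over the class [18].

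**Lemma A.1.** *Let $T$ be a set of unit vectors with $\|v\|_1\le B$, where $B\ge1$. Let $\Psi$ be nonrandom and $K$-Lipschitz for $\|\cdot\|_n$. With probability at least $1-2p^{-5}$,*
$$\sup_{v,v'\in T}|\Psi(\mathbf Zv)-\Psi(\mathbf Zv')|\le CKB\tau .$$

*Proof.* We use the argument of [13]. As $\|v\|=\|v'\|$, the vectors $G_\pm=\mathbf Z(v\pm v')/2$ are independent. Given $G_+$, the difference $\Psi(G_++G_-)-\Psi(G_+-G_-)$ is an odd function of $G_-$ with Euclidean Lipschitz constant $2K/\sqrt n$. By Gaussian concentration, its $\psi_2$ norm is at most $CK\|v-v'\|/\sqrt n$. Apply (F1) with $x^2=5\log p$ and $E\sup_T\langle G,v\rangle\le B\sqrt{2\log(2p)}$. ∎

**Lemma A.2.** *There are constants $c_0,C_0>0$ such that the following holds with high probability. For all $\sigma\in[0,\tau]$ and all $\beta$ with $\|\beta\|\ge1$, writing $b=\beta/\|\beta\|$ and $d=d(\beta)$,*
$$
-C_0\big(d^2+\delta+\tau\|b_{S^c}\|_1\big)\le H_\sigma(\beta)-H^*\le-c_0d^2+C_0\delta+C_0\tau\|b_{S^c}\|_1 .
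$$

*Proof.* For $x\in\mathbb R^n$, put
$$
F^\ell(x)=\frac1{n(n-1)}\sum_{i\ne j}w_{ij}I(x_i-x_j\ge\ell),\qquad F_h(x)=E_L\,F^{hL}(x),
$$
where $L$ is standard logistic. Then $H_\sigma(\beta)=F_h(\mathbf Zb)$ with $h=\sigma/\|\beta\|\le\tau$.

Fix a coordinate vector $v_0$ outside $S$. Let $g=\mathbf Zv_0$ and $x^\phi=W\cos\phi+g\sin\phi$ for $0\le\phi\le\pi$. The law $P$ of $X_i=(W_i,g_i,\varepsilon_i,R_i)$ does not depend on $n$, $p$ or $\beta_0$.

*Step 1: the objective along one circle.* We show that, with high probability, for all $\phi$ and all $h\le\tau$,
$$
-C\phi^2-C\tau^2\le F_h(x^\phi)-H^*\le-c\phi^2+C\tau^2. \tag{A.1}
$$
The kernels of $F^\ell(x^\phi)$ are a fixed indicator times indicators of half-planes, so they form a VC class. By (F2), uniformly in $(\phi,\ell)$,
$$
F^\ell(x^\phi)=\mu(\phi,\ell)+(P_n-P)\psi_{\phi,\ell}+O_p(1/n).
$$
Here $P_n$ is the empirical measure, $\mu(\phi,\ell)=P\psi_{\phi,\ell}/2$, and
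$$
\psi_{\phi,\ell}(X_1)=E\{w_{12}I(x_1^\phi-x_2^\phi\ge\ell)+w_{21}I(x_2^\phi-x_1^\phi\ge\ell)\mid X_1\}.
$$
The function $q_1(x)=E(w_{12}\mid X_1,W_2=x)$ is the integral of a $[0,1]$-valued function against $f(\cdot-x)$. It therefore has two continuous derivatives, bounded by $\int|f'|$ and $\int|f''|$. After rotating $(W_2,g_2)$, the first term of $\psi$ equals
$$
\int_{-\infty}^{x_1^\phi-\ell}\int_{\mathbb R}q_1(y\cos\phi-y'\sin\phi)\,\varphi(y')\varphi(y)\,dy'\,dy,
$$
where $\varphi$ is the standard normal density. The second term is analogous. Hence the first and second derivatives of $\psi$ in $(\phi,\ell)$ are continuous and bounded by $C(1+W_1^2+g_1^2)$.

Since $EL=0$ and $EL^2<\infty$, Taylor expansion in $\ell$ gives $|F_h(x^\phi)-F^0(x^\phi)|\le C\tau^2$ uniformly, with high probability. Next expand in $\phi$, using the central limit theorem for the first derivative at zero and the uniform law of large numbers for the second derivative. This gives, uniformly in $\phi$,
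$$
(P_n-P)(\psi_{\phi,0}-\psi_{0,0})=\phi\,O_p(n^{-1/2})+\phi^2o_p(1).
$$
As $n\tau^2\to\infty$, (A.1) follows once we show $\mu(0,0)-\mu(\phi,0)\asymp\phi^2$.

Let $q(x,y)=E(w_{12}\mid W_1=x,W_2=y)$. Exchanging the two observations gives
$$
\mu(0,0)-\mu(\phi,0)=E\big[\{q(W_1,W_2)-q(W_2,W_1)\}\,I(W_1>W_2,\ x_1^\phi<x_2^\phi)\big].
$$
The function $q$ is positive, Lipschitz, nondecreasing in $x$ and nonincreasing in $y$. In Example 2, $\partial_xq=f(-x)P(\varepsilon_2\le-y)$. In Examples 1 and 3,
$$\partial_xq=\int P(R_1\ge z)^2f(z-x)f(z-y)\,dz .$$
Both expressions are positive and continuous. So for $x\ge y$, the difference $q(x,y)-q(y,x)$ lies in $[0,C(x-y)]$. If also $x,y\in[-1,1]$, it is at least $q(x,y)-q(y,y)\ge c(x-y)$.

Write $(W_1-W_2,\,g_1-g_2)=\varrho(\sin\alpha,-\cos\alpha)$ in polar coordinates. The angle $\alpha$ is uniform, and $\alpha$, $\varrho$ and $W_1+W_2$ are independent. The event in the expectation is $\{0<\alpha<\phi\}$. For the lower bound, restrict further to $\varrho\le1$ and $|W_1+W_2|\le1$. The expectation is then bounded above and below by constant multiples of $\int_0^\phi\sin\alpha\,d\alpha\asymp\phi^2$. This proves (A.1).

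*Step 2: Lipschitz envelopes.* Let $\mathcal G=p^{-1}\mathbb Z\cap[0,\pi]$. Divide the line into cells of length $\tau^2$, and put $N_0=\lceil6\log p\rceil$. For fixed $\phi$, the probability that some cell contains at least $N_0$ entries of $x^\phi$ is at most $n(\log p)^{N_0-1}/N_0!\le p^{-3}$. So, with high probability, for every $\phi\in\mathcal G$ and every interval $I$,
$$
\#\{j:x_j^\phi\in I\}\le Cn(|I|+\tau^2). \tag{A.2}
$$
Adding $z\in\mathbb R^n$ to $x^\phi$ can change the indicator of the pair $(i,j)$ only if $|x_i^\phi-x_j^\phi-\ell|\le2\max(|z_i|,|z_j|)$. Assign each such pair to the index with the larger $|z_i|$, and apply (A.2). For a constant $K_0$ we obtain
$$
|F^\ell(x^\phi+z)-F^\ell(x^\phi)|\le K_0(\|z\|_n+\tau^2)\quad\text{for all }z,\ \ell,\ \phi\in\mathcal G. \tag{A.3}
$$
Define
$$
\Psi_\ell^+(x)=\sup_y\{F^\ell(y)-K_0\|y-x\|_n\},\qquad
\Psi_\ell^-(x)=\inf_y\{F^\ell(y)+K_0\|y-x\|_n\}.
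$$
These functions are $K_0$-Lipschitz, depend on the data only through the $w_{ij}$, and satisfy $\Psi_\ell^-\le F^\ell\le\Psi_\ell^+$. By (A.3), both are within $K_0\tau^2$ of $F^\ell$ at each $x^\phi$ with $\phi\in\mathcal G$.

*Step 3: all directions.* The family $(\mathbf Zv:v\perp\beta_0)$ is independent of $W$ and the $w_{ij}$. Condition on the latter. Apply Lemma A.1 to the functions $y\mapsto\Psi_\ell^\pm(W\cos\phi+y\sin\phi)$ and the sets $\{v\perp\beta_0:\|v\|=1,\ \|v\|_1\le2^k\}$, each of which contains $v_0$. Take a union bound over $\phi\in\mathcal G$, $\ell\in p^{-1}\mathbb Z\cap[-p,p]$ and $0\le k\le\log_2p$. There are $O(p^4)$ cases. With high probability, for all these $\phi,\ell$ and all unit $v\perp\beta_0$,
$$
|\Psi_\ell^\pm(W\cos\phi+\mathbf Zv\sin\phi)-\Psi_\ell^\pm(x^\phi)|\le C\tau\|v\|_1\sin\phi. \tag{A.4}
$$
Now write a unit vector as $b=\beta_0\cos\theta+v\sin\theta$, with $v$ a unit vector orthogonal to $\beta_0$ and $\theta\in[0,\pi]$. Then $\theta\asymp d$ and
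$$\|v\|_1\sin\theta\le\sqrt s\,d+\|b_{S^c}\|_1 .$$
Choose $\phi\in\mathcal G$ within $1/p$ of $\theta$. With high probability $\|\mathbf Z\|_{\rm op}\le3\sqrt p$, so replacing $\theta$ by $\phi$ moves $\mathbf Zb$ by at most $\tau^2$ in $\|\cdot\|_n$. It also changes $\tau\|v\|_1\sin\theta$ and $\theta^2$ by at most $\tau^2$. The properties of the envelopes and (A.4) now give, for $\ell$ on the grid,
$$
|F^\ell(\mathbf Zb)-F^\ell(x^\phi)|\le C\big(\sqrt\delta\,d+\tau\|b_{S^c}\|_1+\tau^2\big).
$$
This extends to all $|\ell|\le p$. Indeed $F^\ell$ is monotone in $\ell$, and by (A.2) the values of $F^\ell(x^\phi)$ at adjacent grid points differ by at most $C\tau^2$.

Finally, average over $\ell=hL$, noting that $P(|hL|>p)\le2e^{-p}$. Combine the result with (A.1), and absorb $C\sqrt\delta\,d$ into a small multiple of $d^2$ plus a multiple of $\delta$. ∎

The next lemma gives an overfitting vector whose penalty is at most a constant times $\lambda$.

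**Lemma A.3.** *There are constants $c_1,c_2,C>0$ such that, with high probability, there is a set $J\subset S^c$ with the following properties. First, $|J|\le C/\tau^2$ and $\tilde\beta_j\ge c_1\tau$ on $J$. Second, let $\beta^{(a)}$ equal $1$ at $a$, $\tau$ on $J\setminus\{a\}$ and $0$ elsewhere. Then $H_\sigma(\beta^{(a)})\ge H^*+c_2$ for all $a$ and all $\sigma\in[0,\tau]$.*

*Proof.* Let $U_i=\tanh Y_i$, so that $\|U\|\le\sqrt n$. For $j\notin S$, write $Z^j=\xi_jU/\|U\|+Z^{j\perp}$ with $Z^{j\perp}\perp U$. Given $U$, the $\xi_j$ are iid standard normal and independent of the $Z^{j\perp}$.

Choose $c_1>0$ with $(1+\eta)(1-2c_1^2)>1$. The events $\{\min(\xi_j,\zeta_j)\ge c_1\sqrt{\log p}\}$ are independent, and each has probability at least $p^{-2c_1^2}$. With high probability, at least $n$ of them occur. For a constant $M\ge1$, let $J$ consist of the first $\lceil M/\tau^2\rceil$ such indices. Then $\mathbf Z\beta^{(a)}=BU+z$, where
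$$
B=\frac\tau{\|U\|}\sum_{j\in J}\xi_j\ge c_1M,\qquad z=\tau\sum_{j\in J}Z^{j\perp}+\{1-\tau I(a\in J)\}Z^a .
$$
Given $U$, the set $J$ is independent of the $Z^{j\perp}$. Also $\max_a\|Z^a\|_n\le2$ with high probability. Hence, with high probability, $\|z\|_n\le5\sqrt M$ for all $a$.

At most a fraction $25M^{-1/2}$ of the indices therefore have $|z_i|>M^{3/4}$. If neither $i$ nor $j$ is such an index and $U_i-U_j\ge3M^{-1/4}/c_1$, then $(\beta^{(a)})^T(Z_i-Z_j)\ge1$. Thus, uniformly in $a$ and $\sigma$,
$$
H_\sigma(\beta^{(a)})\ge E\{w_{12}I(U_1-U_2\ge3M^{-1/4}/c_1)\}-50M^{-1/2}-o_p(1).
$$
As $M\to\infty$, the nonrandom part tends to $Ew_{12}$. On the other hand, $H^*$ converges in probability to $E\{w_{12}I(W_1\ge W_2)\}$, which is less than $Ew_{12}$ because $q>0$. Fix $M$ large enough. ∎

**Lemma A.4.** *Under B1, and for the adaptive LASSO, estimates exist. Almost surely, for all $a,\lambda,\sigma$, every exact maximizer of $Q$ has at most $n+1$ nonzero entries.*

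*Proof.* Suppose $\beta$ is nonzero on a set $I$ of $n+1$ indices other than $a$. Take $z\ne0$ supported on $I$ with $\mathbf Zz=0$. Along $\beta+xz$, the value of $H_\sigma$ is constant. On the closed interval of $x$ where no entry changes sign, the penalty is concave and nonnegative, so it is minimized at a finite endpoint. Moving there removes a nonzero entry without decreasing $Q$. Repeating this proves existence.

If $\beta$ is an exact maximizer, the penalty is also minimized at the interior point $x=0$. It is then constant on the interval, and each summand is affine there. Almost surely all $n\times n$ submatrices of $\mathbf Z$ are nonsingular, so $z_j\ne0$ for all $j\in I$. Hence $\sum_{j\in I}k_jz_j=0$, where each $k_j$ is plus or minus the slope of an affine piece of $\rho$. The entry that reaches zero has $k_j\ne0$, since $\rho$ is continuous and positive away from zero.

There are countably many such nonzero vectors $(k_j)$. For each, appending it as a row to $\mathbf Z_I$ gives a matrix that is almost surely nonsingular, which contradicts $z\ne0$. For the adaptive LASSO, condition on $\zeta$ and take $k_j=\pm\nu_j$. ∎

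## Appendix B. Proof of Theorem 4.1

By B1, $\rho$ is subadditive, $\rho(x)/x$ is nonincreasing, $\rho^*\le\rho$, and
$$
\tau\min(x,\tau)\le\rho(x)\le\tau^2+\tau x. \tag{B.1}
$$
Each term of $\Gamma(r)/r$ is nonincreasing in $r$. Therefore
$$
\Gamma(r)\ge r\,r_\rho\ \text{ for }r<r_\rho,\qquad\Gamma(r)\le r\,r_\rho\ \text{ for }r>r_\rho. \tag{B.2}
$$
At $r=\sqrt\delta$ we have $m\le1$, so $\Gamma(\sqrt\delta)\ge s\rho(\tau)=\delta$. For $r\le1$, (B.1) gives $\Gamma(r)\le2\delta+2\sqrt\delta/r$, which is less than $r^2$ at $r=2\delta^{1/6}$. Hence $\delta\le r_\rho^2\le4\delta^{1/3}$, and A3 implies $r_\rho^2\log p\to0$.

We work on the events of Lemmas A.2 and A.3, and the rest of the proof is deterministic. For an estimate $\hat\beta$, write $b=\hat\beta/\|\hat\beta\|$, $t=b_a\in(0,1]$ and $d=d(\hat\beta)$. Thus $\hat\beta=b/t$.

### Part (a)

Let $\lambda_0=\max\{C_0,\,C_0^2/(2c_0)\}$. By (B.1),
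$$
C_0\tau x\le c_0x^2/2+\lambda_0\rho(x),\qquad x\ge0. \tag{B.3}
$$
Apply this to $x=|b_j|$ for $j\notin S$. Since $t\le1$ and $t\le t_1:=\beta_{0a}+d$, Lemma A.2 gives
$$
Q(\hat\beta)\le H^*-c_0d^2/2+C_0\delta-\lambda_0\sum_{j\in S\setminus\{a\}}\rho(|b_j|/t_1).
$$
Fix $\kappa\in(0,1)$ with $4C_0\kappa^2\le c_0/4$, and put $t_0=\beta_{0a}+\kappa d$. Compare $\hat\beta$ with $(\beta_0+\kappa d\,e_a)/t_0$, where $e_a$ is the $a$th coordinate vector. This vector is supported on $S$ and has error at most $2\kappa d$. The lower bound in Lemma A.2 and the definition of an estimate give
$$
c_0d^2/4\le C\delta+\lambda_0(D_1+D_2),
$$
where, with sums over $j\in S\setminus\{a\}$,
$$
D_1=\sum\{\rho(|\beta_{0j}|/t_1)-\rho(|b_j|/t_1)\},\qquad D_2=\sum\{\rho(|\beta_{0j}|/t_0)-\rho(|\beta_{0j}|/t_1)\}.
$$
Let $m=d+s^{-1/2}$, so that $t_1\ge m$ and $t_0\ge\kappa m$. Subadditivity, Jensen's inequality and $\sum_S|b_j-\beta_{0j}|\le\sqrt s\,d$ yield
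$$
D_1\le\sum\rho(|b_j-\beta_{0j}|/m)\le s\,\rho\{d/(m\sqrt s)\}.
$$
Put $y=1/(m\sqrt s)$. Since $\rho'$ is nonincreasing, $x\rho'(x)\le(1+x/y)\rho^*(y)$ for all $x>0$. Using $\|\beta_0\|_1\le\sqrt s$,
$$
D_2=\int_{t_0}^{t_1}\sum\frac{|\beta_{0j}|}u\,\rho'\Big(\frac{|\beta_{0j}|}u\Big)\frac{du}u
\le s(1+\kappa^{-1})\,\rho^*(y)\,\frac d{\kappa m}.
$$
Thus $d^2\le C\{\delta+\Gamma(d)\}$. If $d>r_\rho$, then (B.2) and $\delta\le r_\rho^2$ give $d^2\le2Cd\,r_\rho$. This proves (a).

### Part (b)

*Construction.* Let $r=r_\rho/K$, where the constant $K>1$ is chosen at the end. No other constant below depends on $K$. Put $m=r+s^{-1/2}$, which tends to zero, and $k=\lfloor s/3\rfloor$. Choose $y$ with
$$
0<y\le\frac1{m\sqrt s},\qquad y\rho'(y)\ge\frac12\rho^*\Big(\frac1{m\sqrt s}\Big).
$$
The support of $\beta_0$ consists of three blocks of size $k$.

- On $S_1$, all entries equal $4r/\sqrt s$.
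- On $S_2$, the entries are $\max(ymi/k,\ 4r/\sqrt s)$, $i=1,\dots,k$.
- On $S_3$, the entries have the common positive value that makes $\|\beta_0\|=1$.

The entries on $S_1\cup S_2$ are at most $s^{-1/2}$, so those on $S_3$ lie in $[s^{-1/2},2s^{-1/2}]$. All nonzero entries are at least $4r/\sqrt s$.

Suppose that some estimate, for some $a,\lambda,\sigma$, has $d\le r$. Then $t\le2s^{-1/2}+r$. Put $u=t+r$, so that $r\le u\le2m$.

*Step 1: $\lambda$ is bounded below.* The estimate has at most $n+1$ nonzero entries, so $\tau\|b_{S^c}\|_1\le r\sqrt{2\log p}\to0$. Lemma A.2 gives $Q(\hat\beta)\le H^*+o(1)$. Lemma A.3 and $\rho(\tau)=\tau^2$ give $Q(\beta^{(a)})\ge H^*+c_2-C\lambda$. Hence $\lambda\ge c_3$ for a constant $c_3>0$.

*Step 2: the inactive covariates give little net gain.* We claim that
$$
C_0\tau x\le\lambda\rho(x/t)+C_0^2x^2/(4c_3),\qquad x\ge0. \tag{B.4}
$$
If $x\le t\tau$, then $\lambda\rho(x/t)\ge c_3\tau x/t\ge C_0\tau x$, because $t\le2m\to0$. If $x>t\tau$, then $\lambda\rho(x/t)\ge c_3\tau^2$, and (B.4) follows from the arithmetic–geometric mean inequality.

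If $a\notin S$, the anchor contributes at most $\tau r\le\delta+r^2$ to $\tau\|b_{S^c}\|_1$. Lemma A.2 and (B.4) therefore give
$$
Q(\hat\beta)\le H^*+C(r^2+\delta)-\lambda\sum_{j\in S\setminus\{a\}}\rho(|b_j|/u).
$$

*Step 3: a competitor.* Let $b'_a=u+r$, let $b'_j=b_j$ on $(S_2\cup S_3)\setminus\{a\}$, and let $b'$ vanish elsewhere. Then $\|b'-\beta_0\|\le7r$, and $b'$ has at most one nonzero entry outside $S$. Apply the lower bound of Lemma A.2 to $b'/(u+r)$ and compare with Step 2. As $\lambda\ge c_3$, we obtain
$$
D\le C(r^2+\delta), \tag{B.5}
$$
where
$$
D=\sum_{j\in S_1\setminus\{a\}}\rho\Big(\frac{|b_j|}u\Big)+\sum_{j\in(S_2\cup S_3)\setminus\{a\}}\Big\{\rho\Big(\frac{|b_j|}u\Big)-\rho\Big(\frac{|b_j|}{u+r}\Big)\Big\}.
$$
Every term of $D$ is nonnegative.

*Step 4: $D\ge c\,\Gamma(r)$.* At most $s/9$ indices have $|b_j-\beta_{0j}|>3r/\sqrt s$. So at least $s/5$ indices in $S_1\setminus\{a\}$ have $b_j\ge r/\sqrt s$, and
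$$
D\ge\frac s5\,\rho\Big(\frac r{u\sqrt s}\Big)\ge\frac s{10}\,\rho\Big(\frac r{m\sqrt s}\Big). \tag{B.6}
$$
We next show that
$$
D\ge\frac{sr}{320\,m}\,y\rho'(y). \tag{B.7}
$$

Suppose first that $uy\sqrt s\le64m$. Then
$$
\rho\Big(\frac r{u\sqrt s}\Big)\ge\rho\Big(\frac{ry}{64m}\Big)\ge\frac r{64m}\,\rho(y)\ge\frac r{64m}\,y\rho'(y),
$$
and (B.7) follows from the first inequality in (B.6).

Suppose instead that $uy\sqrt s>64m$. Then $yu/4>4r/\sqrt s$. Also $su/m>64\sqrt s$, since $y\le1$. As $u\le2m$, at least $ku/(4m)-2$ indices in $S_2\setminus\{a\}$ have $\beta_{0j}\in[yu/4,\,yu/2]$. The number of indices with $|b_j-\beta_{0j}|>yu/8$ is at most
$$
\frac{64r^2}{(yu)^2}\le\frac{sr^2}{64m^2}\le\frac{su}{64m}.
$$
So at least $su/(20m)$ indices in $S_2\setminus\{a\}$ have $yu/8\le b_j\le yu$. For each of them, concavity and $r\le u$ give
$$
\rho\Big(\frac{b_j}u\Big)-\rho\Big(\frac{b_j}{u+r}\Big)\ge\rho'(y)\,\frac{b_jr}{2u^2}\ge\frac r{16u}\,y\rho'(y).
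$$
Summing proves (B.7). Together, (B.6) and (B.7) give $D\ge\Gamma(r)/650$.

*Conclusion.* By (B.2), $\Gamma(r)\ge Kr^2$. So (B.5) implies $Kr^2\le C_1(r^2+\delta)$ for a constant $C_1\ge1$ that does not depend on $K$. Take $K=2C_1$. Then an estimate with $d\le r$ can exist only if $r^2\le\delta$. In every case, all estimates satisfy
$$d^2\ge r^2-\delta=K^{-2}r_\rho^2-\delta .\qquad∎$$

## Appendix C. Proofs of Corollaries 4.2 and 4.3

*Corollary 4.2.* By Theorem 4.1, the rate $\delta$ is attainable if and only if $r_\rho^2=O(\delta)$. For necessity, apply (b) along a subsequence on which $r_\rho^2/\delta\to\infty$. Condition (4) says exactly that $\Gamma(\sqrt\delta)=O(\delta)$, and by (B.2) this implies $r_\rho^2=O(\delta)$.

For the converse, let $K\ge1$. Since $\rho'$ is nonincreasing, $\rho^*(y/K)\ge\rho^*(y)/K$. Replacing $r$ by $Kr$ increases $r/m$ and multiplies $m$ by at most $K$. Hence $\Gamma(Kr)\ge\Gamma(r)/K$. If $r_\rho<K\sqrt\delta$, then
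$$\Gamma(\sqrt\delta)\le K\,\Gamma(K\sqrt\delta)\le K^3\delta .\qquad∎$$

*Corollary 4.3.* Define $r_1$ and $r_2$ as in (3), using only the first or only the second term of $\Gamma$. Applying (B.2) to each term gives $\max(r_1,r_2)\le r_\rho\le r_1+r_2$.

For the bridge,
$$\Gamma(r)=\delta^{1-\gamma/2}\{(r/m)^\gamma+\gamma r/m^{1+\gamma}\}.$$
So $r_1$ solves $r^{2-\gamma}m^\gamma=\delta^{1-\gamma/2}$, and $r_2$ solves $rm^{1+\gamma}=\gamma\delta^{1-\gamma/2}$. Using $m\asymp\max(r,s^{-1/2})$ gives the two stated minima.

For the logarithmic shape, $\rho^*\le\tau^2/\log2$, so $r_2^2=O(\delta)$. The ratio $x=r_1^2/\delta\ge1$ solves
$$x=\log_2\big[1+\{\sqrt\delta+(sx)^{-1/2}\}^{-1}\big],$$
which gives $x\asymp\log\min(s,1/\delta)$.

For bounded shapes, $\Gamma\le2s\sup\rho=O(\delta)$, while $r_\rho^2\ge\delta$ always holds. ∎

## Appendix D. Proofs of Theorems 4.4 and 4.5

With high probability, $\max_j|\tilde\beta_j-\beta_{0j}|\le2\tau$. With $J$ as in Lemma A.3, we then have
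$$
\nu_j\ge2^{-\gamma}\tau\ \ (j\notin S),\qquad\nu_j\le c_1^{-\gamma}\tau\ \ (j\in J),\qquad
\nu_j\asymp\frac{\tau^{1+\gamma}}{|\beta_{0j}|^\gamma}\ \ (|\beta_{0j}|\ge4\tau). \tag{D.1}
$$

*Theorem 4.4.* Let $r_\gamma$ solve $r^{1+\gamma}(r+s^{-1/2})=\delta^{(1+\gamma)/2}$. It has the stated order. In particular, $r_\gamma^2/\delta\to\infty$ and $r_\gamma^2\le\delta^{2/3}$.

For the upper bound, take $\lambda_0=2^\gamma C_0$, $r=r_\gamma$ and $m=r+s^{-1/2}$. Lemma A.2 and (D.1) give $Q(\hat\beta)\le H^*-c_0d^2+C_0\delta$. Form a competitor from $\beta_0$ by deleting the entries smaller than $r/\sqrt s$ in absolute value, adding $r$ to the anchor, and rescaling the anchor to one. Its error is at most $4r$. Since $\gamma\ge1$ and $r/\sqrt s\ge4\tau$, its penalty is at most
$$
Cs\tau^{1+\gamma}(r/\sqrt s)^{1-\gamma}/m=C\delta^{(1+\gamma)/2}r^{1-\gamma}/m=Cr^2 .
$$
Lemma A.2 now gives $d^2\le Cr^2$.

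For the lower bound, take $r=r_\gamma/K$ and $m=r+s^{-1/2}$, and construct $\beta_0$ as in Appendix B with $S_2$ empty. Suppose an estimate has $d\le r$.

By (D.1), the penalty of $\beta^{(a)}$ is at most $C\lambda$, so Step 1 again gives $\lambda\ge c_3$. In Step 2, (B.4) is replaced by $\lambda\nu_j|b_j|/t\ge C_0\tau|b_j|$ for $j\notin S$, which holds because $t\to0$. The competitor of Step 3 then gives
$$
\sum_{j\in S_1\setminus\{a\}}\nu_j|b_j|/u\le C(r^2+\delta).
$$
At least $s/5$ of these indices have $b_j\ge r/\sqrt s$, and $u\le2m$. By (D.1), the left side is at least
$$
c\,\delta^{(1+\gamma)/2}r^{1-\gamma}/m\ge cK^{1+\gamma}r^2 .
$$
Since $\delta=o(r^2)$, this is a contradiction for a large enough constant $K$. ∎

*Theorem 4.5.* Take $\lambda_0$ as in (B.3), write $d=d(\hat b)$, and compare $\hat b$ with $\beta_0$. Lemma A.2, (B.3), subadditivity and (B.1) give
$$
c_0d^2/2\le C\delta+\lambda_0\sum_{j\in S}\rho(|\hat b_j-\beta_{0j}|)\le C\delta+\lambda_0(\delta+\sqrt\delta\,d).
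$$
Hence $d^2\le C\delta$.

For the adaptive LASSO, take $\lambda_0=2^\gamma C_0$. The penalized objective at $\hat b$ is then at most $H^*-c_0d^2+C_0\delta$. Compare $\hat b$ with the unit vector obtained from $\beta_0$ by deleting the entries smaller than $4\tau$ in absolute value and normalizing. This vector has squared error $O(\delta)$. By (D.1) and $\gamma\ge1$, its penalty is also $O(\delta)$. Lemma A.2 again gives $d^2\le C\delta$. ∎
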